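\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\vr}{v^*_{rand}}
\newcommand{\vF}{v_{\mathcal F}}

\title{Few random bits suffice for online bin stretching and load balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized online algorithm may toss a coin at every request, whereas a computer search for algorithms handles mixtures of a few deterministic ones. Lhomme, Catusse and Brauner used such mixtures for online bin stretching, and showed that in some games they stay far from the randomized optimum.

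This paper proves that this never happens in online load balancing, where each job adds one of finitely many non-negative vectors to the loads of $m$ resources and the cost is a monotone norm of the loads. Against an oblivious adversary, any randomized algorithm can be replaced by one that draws $O(m\log(m/\epsilon))$ random bits in total, whatever the number of jobs, and loses a factor of at most $1+\epsilon$ on every instance. If the set of jobs is closed under scaling and each job has at most $r$ options, then $O(\log(mr/\epsilon))$ bits suffice to come within $1+\epsilon$ of the optimal randomized ratio, whether or not the offline optimum is known in advance. The proof also shows that this ratio can be computed to any precision for the makespan on $m$ identical, related or unrelated machines. For fixed $\epsilon$, specially built problems show that the first bound is optimal up to a logarithmic factor and the second up to a constant factor. The algorithms obtained are not claimed to be efficient.
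\end{abstract}

\section{Online load balancing}

In an online load balancing problem, jobs arrive one at a time and must be served by $m$ resources. Each job comes with a finite list of \textit{options}, and an option says how much load it adds to each resource. The algorithm commits to an option before it sees the next job. Its cost is a norm of the final load vector, most often the largest load, or \textit{makespan}. Scheduling on identical machines \cite{Graham}, scheduling on related or unrelated machines and routing in a network \cite{Aspnes} are all of this kind. Online bin stretching \cite{AzarRegev} is the case of identical machines in which the optimal makespan is known to be at most 1.

Randomization is much less well understood for these problems than determinism. On identical machines, an optimal randomized algorithm is known for $m=2$ \cite{Bartal}, and gaps remain for larger $m$ \cite{Seiden00,Albers}. For bin stretching, Lhomme, Catusse and Brauner \cite{LCB24} proposed two computational methods. The first gives lower bounds by linear programming, and they prove that a subsequence of these bounds tends to the optimum. The second searches the class $\mathcal M_2$ of mixtures of two deterministic algorithms, and finds a stretching factor of $5/4$ for two bins. One would like to continue with the classes $\mathcal M_k$ of mixtures of $k$ algorithms. However, they also give two games in which no finite or countable mixture comes close to the randomized optimum, and point to this as a possible limit of the computational approach.

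Algorithms from the classes $\mathcal M_k$ are called \textit{barely random} \cite{RWS}. Particular ones have been designed for identical machines by Seiden \cite{Seiden03} and Albers \cite{Albers}. The general way to save random bits is to keep a small sample of the seeds of an algorithm. This idea is due to Newman \cite{Newman} and was applied to online problems in \cite{BKKK,Mikkelsen}, but the size of the sample grows with the length of the input. The result closest to ours is that of Cosson and Massouli\'e \cite{CM}: for metrical task systems on $n$ points, any randomized algorithm can be turned into a mixture of $\lceil n^2/\epsilon\rceil$ deterministic ones at a loss of $1+\epsilon$ (see also \cite{CC} for the server problem). It concerns finitely many states and a cost that adds up over time. In load balancing the states form an unbounded continuum, and decisions cannot be undone.

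The computation of optimal ratios has also been studied. L\"ubbecke, Maurer, Megow and Wiese \cite{LMMW} approximate them, with or without randomization, in the different model where jobs arrive over time. For jobs arriving one by one, approximation schemes are known for \textit{deterministic} algorithms on identical and related machines \cite{MW,CYZ} and for bin stretching \cite{LCB25}.

The aim of this paper is to show that barely random algorithms are as good as fully random ones, up to a factor $1+\epsilon$, for all load balancing problems at once, and to find how many bits they need. Section~\ref{sec:rand} explains why sampling seeds cannot work and sets up the framework. Section~\ref{sec:sim} simulates any randomized algorithm, instance by instance, with $O(m\log(m/\epsilon))$ bits. Section~\ref{sec:log} reduces this to $O(\log(mr/\epsilon))$ bits when jobs can be scaled, each has at most $r$ options, and only the worst-case performance has to be preserved; the proof is in Appendix~\ref{app}. Section~\ref{sec:compute} deduces that the optimal randomized ratios of the classical machine models are computable for each $m$. Finally, Section~\ref{sec:lower} gives problems on which the two bounds on the number of bits are nearly attained.

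\section{Randomized algorithms}\label{sec:rand}

\subsection{Motivation}

The obvious way to make an algorithm barely random is to run it on one of $k$ well-chosen seeds. This fails for every $k$, even with two bins.

\begin{example}\label{ex:seeds}
Let $A$ place each item into one of two bins by tossing a fresh fair coin, and fix $k$ infinite sequences of coin tosses. Each position of the input then has a column of $k$ outcomes, and some column occurs infinitely often. Send items of size $\frac1{n+1}$ at $2n$ positions that have this column, and items of total size at most $\frac1{n+1}$ at the other positions. The instance fits into two unit bins, and the expected makespan of $A$ tends to 1 as $n$ grows. Each of the $k$ fixed runs puts the $2n$ items into a single bin, so its makespan tends to 2.
\end{example}

The difficulty comes from long streams of tiny jobs. On identical or related machines, tiny jobs are interchangeable and can be handled in groups \cite{MW,LCB25}. On unrelated machines they are not: even after rounding there are exponentially many kinds of them, and the algorithm does not know which kinds will come again.

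In our constructions, the $k$ deterministic algorithms are coordinated. A single online procedure maintains $k$ solutions, and the $j$-th algorithm runs this procedure and outputs the $j$-th solution. This is the point of view taken in \cite{LCB24} for $k=2$, and in \cite{CM}.

\subsection{The framework}

Throughout, $\|\cdot\|$ is a \textit{monotone} norm on $\R^m$, \textit{i.e.}, $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. By changing the unit of each resource, we assume that the standard basis vectors have norm 1. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$.

A \textit{job} $J$ is a finite non-empty list of non-zero vectors of $\R^m_{\geq0}$, its options. An \textit{instance} $I$ is a finite sequence of jobs. An \textit{assignment} selects one option for each job; its \textit{load} is the sum of the selected options and its \textit{cost} is the norm of the load. The smallest cost is $\OPT(I)$. The \textit{size} of a job is $s(J)=\min_{a\in J}\|a\|_1$, an option attaining this minimum is a \textit{smallest} option, and $S(I)$ is the total size of $I$. Every load $L$ satisfies $m\|L\|\geq\|L\|_1\geq S(I)$, and taking smallest options costs at most $S(I)$. Hence:
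\begin{equation}\label{eq:size}
S(I)/m\le \OPT(I)\le S(I).
\end{equation}

A randomized online algorithm gives a probability distribution on the options of the current job, as a function of the jobs received and of the decisions taken so far. Its cost on $I$ is a random variable $f(I,A)$ with finitely many values. The adversary is oblivious: the instance does not depend on the random choices. No restriction is placed on running time or memory.

An algorithm of the class $\mathcal M_k$ draws one of $k$ deterministic algorithms before the first job and follows it to the end. We call it a \textit{uniform mixture} if each of the $k$ algorithms, which need not be distinct, has probability $1/k$. For $k=2^b$, a uniform mixture uses $b$ random bits.

\begin{definition}[Load balancing problem]\label{def:problem}
A load balancing problem consists of a monotone norm on $\R^m$ and a non-empty set $\mathcal J$ of jobs that is closed under multiplication by positive numbers. It has two versions:
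\begin{itemize}
\item In the \textit{competitive version}, every finite sequence of jobs of $\mathcal J$ is an instance, and the performance of $A$ is $\sup_{I\neq\emptyset} \E f(I,A)/\OPT(I)$.
\item In the \textit{stretching version}, the instances are the sequences with $\OPT(I)\le1$, and the performance of $A$ is $\sup_I\E f(I,A)$.
\end{itemize}
In either version, $\vr$ is the infimum of the performance over all randomized algorithms, and $v^*_k$ is the infimum over $\mathcal M_k$.
\end{definition}

We have $1\le\vr\le v^*_k\le m$, the last inequality by \eqref{eq:size}. On unrelated machines, the jobs are the lists $(p_1e_1,\dots,p_me_m)$ with all $p_i>0$. Related and identical machines correspond to subsets of these jobs. Bin stretching is the stretching version for identical machines and the norm $\|\cdot\|_\infty$.

A tiny job may have huge options. The next property lets us ignore them.

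\begin{property}\label{prop:trim}
Let $K\geq1$, and call an option $a$ of $J$ \emph{wasteful} if $\|a\|_1>Ks(J)$. If every wasteful option used by an assignment is replaced by a smallest option of the same job, the cost is multiplied by at most $1+m/K$.
\end{property}

\begin{proof}
Let $L$ be the original load. Removing the wasteful options does not increase the norm. The options put in their place have total $\ell_1$-norm at most $\|L\|_1/K\le m\|L\|/K$.
\end{proof}

\section{Simulating a randomized algorithm with a finite mixture}\label{sec:sim}

In this section, $k$ deterministic algorithms follow the whole \textit{distribution} of the load of a given randomized algorithm. The method uses neither the cost function nor the sign of the vectors, so we present it for a wider class of games.

Let $\mathcal I$ be any set of finite sequences of requests that is closed under taking prefixes. Each request comes with a finite set of options in $\R^m$, not all zero, and may carry any other information. Write $|\cdot|$ for the Euclidean norm, and let $R(I)$ be the sum, over the requests of $I$, of the length of their longest option. Two finitely supported distributions on $\R^m$ are compared through their Wasserstein distance $W$, the minimum of $(\E|X-Y|^2)^{1/2}$ over all couplings $(X,Y)$. We use two standard facts. First, $W$ satisfies the triangle inequality. Second, between the uniform distributions on two lists of $k$ points, the minimum is attained by a one-to-one matching (Birkhoff--von Neumann theorem).

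\begin{theorem}\label{thm:track}
Let $0<\eta\le1$ and $k\geq(8/\eta)^{6m+6}$. For every randomized online algorithm $A$ on $\mathcal I$, there is a uniform mixture $B$ of $k$ deterministic online algorithms such that, on every $I\in\mathcal I$, the distributions of the loads of $A$ and $B$ are at distance $W\le\eta R(I)$.
\end{theorem}

We first approximate a single distribution by $k$ points of its support.

\begin{property}\label{prop:quant}
Let $U$ be a random vector of $\R^d$ with finite support and $|U|\le R$. Let $0<h\le1$ and $k\geq(3/h)^{d+2}$. There are points $u_1,\dots,u_k$ in the support of $U$ and a uniform random index $\iota\in\{1,\dots,k\}$, coupled with $U$, such that $\E|U-u_\iota|^2\le2h^2R^2$.
\end{property}

\begin{proof}
Take a maximal subset of the support whose points are at pairwise distance more than $hR$. By comparing volumes, it has $N\le(3/h)^d$ points. Partition the support into $N$ cells, each within distance $hR$ of one of these points, its center. A cell of probability $p$ receives $\lfloor kp\rfloor$ indices $j$, for which $u_j$ is its center. At most $N$ indices are left over, and their points are chosen arbitrarily in the support.

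When $U$ falls in a cell of probability $p$, draw $\iota$ uniformly among the indices of this cell with probability $\lfloor kp\rfloor/(kp)$, and uniformly among the leftover indices otherwise. Then $\iota$ is uniform, and $\E|U-u_\iota|^2\le h^2R^2+4R^2N/k\le2h^2R^2$.
\end{proof}

Applying this property at every request would accumulate an error proportional to the number of requests. We apply it only when $R$ has grown by a fixed factor. In between, each deterministic algorithm ignores $A$ and moves against its own current error. This rule is the one used in Blackwell's approachability theorem \cite{Blackwell} and in the extremal aiming of Krasovskii and Subbotin \cite{KS}. Assigning targets to the $k$ algorithms by an optimal matching is as in \cite{CM}.

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Set $\delta=\eta^2/8$ and $h=\eta\delta/16$, so that $k\geq(3/h)^{2m+2}$. Let $R_t$ be the value of $R$ on the first $t$ requests. Let $a_t$ be the random option chosen by $A$ at time $t$, and $X_t=a_1+\dots+a_t$. Let $Y^j_t$ be the load of the $j$-th deterministic algorithm, and let $W_t$ be the distance between the distribution of $X_t$ and the uniform distribution on $Y^1_t,\dots,Y^k_t$. Thus $W_0=0$.

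The input is cut online into phases. The first request opens a phase. A phase opened at time $t$ contains all the times $u\geq t$ with $R_u\le(1+\delta)R_t$, and the following request opens a new phase.

\medskip\noindent\textbf{1. The decisions within a phase.}
Suppose that time $t$ opens a phase. The random vector $U=(X_{t-1},a_t)\in\R^{2m}$ has length at most $R_t$, and its distribution depends only on the first $t$ requests. Property~\ref{prop:quant} gives points $(x_j,b_j)$ and an index $\iota$ with
\begin{equation}\label{eq:quant}
\E\bigl(|X_{t-1}-x_\iota|^2+|a_t-b_\iota|^2\bigr)\le2h^2R_t^2.
\end{equation}
By the two facts recalled above, the points can be renumbered so that the errors $w_j=Y^j_{t-1}-x_j$ satisfy
\begin{equation}\label{eq:match}
\bigl(\E|w_\iota|^2\bigr)^{1/2}\le W_{t-1}+\sqrt2\,hR_t.
\end{equation}
At time $t$, algorithm $j$ selects $b_j$. This is an option of the request, because $(x_j,b_j)$ is in the support of $U$. For each later request of the phase, algorithm $j$ selects an option $a$ that minimizes $\langle w_j,a\rangle$.

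\medskip\noindent\textbf{2. The error within a phase.}
Fix the input up to a time $u$ of this phase. Couple $\iota$ with the run of $A$ by drawing it from its conditional distribution given $U$. Let $D=X_u-X_t$ and $D_j=Y^j_u-Y^j_t$; both have length at most $\delta R_t$. By the choice of the options, $\langle w_j,D_j-D\rangle\le0$ for every $j$ and for every run of $A$. Therefore
\[
|w_j+D_j-D|^2\le|w_j|^2+4\delta^2R_t^2.
\]
Now write
\[
Y^\iota_u-X_u=(w_\iota+D_\iota-D)+(x_\iota+b_\iota-X_t).
\]
By \eqref{eq:quant}, the second term has mean square at most $4h^2R_t^2$. Minkowski's inequality and \eqref{eq:match} give
\begin{equation}\label{eq:rec}
W_u\le\sqrt{(W_{t-1}+\sqrt2\,hR_t)^2+4\delta^2R_t^2}+2hR_t\le\sqrt{W_{t-1}^2+4\delta^2R_t^2}+4hR_t.
\end{equation}

\medskip\noindent\textbf{3. Induction over the phases.}
We show that $W_u\le\eta R_t$ at all times $u$ of the phase opened at $t$. Since $R_t\le R_u$, this proves the theorem. We have $W_{t-1}\le\eta R_t/(1+\delta)$: this is clear for the first phase, and otherwise it follows from the induction hypothesis and the definition of the phases. As $(1+\delta)^{-2}\le1-\delta$ and $4\delta^2=\eta^2\delta/2$, inequality \eqref{eq:rec} yields
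\[
W_u/R_t\le\eta\sqrt{1-\delta/2}+4h\le\eta(1-\delta/4)+\eta\delta/4=\eta.\qedhere
\]
\end{proof}

For load balancing, the additive error becomes a multiplicative one.

\begin{theorem}\label{thm:instance}
Let $0<\epsilon\le1/2$ and $k\geq(4m/\epsilon)^{15(m+1)}$. Let $\mathcal I$ be any prefix-closed set of sequences of jobs on $m$ resources, with a monotone norm as cost. For every randomized online algorithm $A$ on $\mathcal I$, there is a uniform mixture $B$ of $k$ deterministic online algorithms such that
\[
\forall I\in\mathcal I,\qquad\E f(I,B)\le(1+\epsilon)\,\E f(I,A).
\]
In particular, $O(m\log(m/\epsilon))$ random bits suffice.
\end{theorem}

\begin{proof}
Let $K=2m/\epsilon$. Let $A'$ simulate $A$, but take a smallest option whenever $A$ takes a wasteful one. By Property~\ref{prop:trim}, $\E f(I,A')\le(1+\epsilon/2)\E f(I,A)$. Consider the game in which only the options that are not wasteful are available. There, $R(I)\le KS(I)\le Km\,\OPT(I)$. Apply Theorem~\ref{thm:track} to $A'$ with $\eta=\epsilon^2/(4m^{5/2})$, which is possible since $8/\eta\le(4m/\epsilon)^{5/2}$. As $\|x-y\|\le\sqrt m\,|x-y|$, we obtain
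\[
\E f(I,B)\le\E f(I,A')+\sqrt m\,\eta Km\,\OPT(I)=\E f(I,A')+\tfrac\epsilon2\OPT(I).
\]
The result follows from $\OPT(I)\le\E f(I,A)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:instance} shows that $v^*_k$ tends to $\vr$ for every load balancing problem, so the phenomenon found in \cite{LCB24} does not occur for any of them. Moreover, $\mathcal I$ is arbitrary and the proof allows the jobs to carry extra information. The theorem therefore also covers semi-online models, such as known total size or decreasing sizes, and algorithms with predictions.
\end{remark}

\section{Bounds on the number of random bits}

\subsection{A logarithmic number of bits}\label{sec:log}

The mixtures of Section~\ref{sec:sim} have a size exponential in $m$. A polynomial size is enough to reach the optimal worst-case performance when jobs have polynomially many options. The proof also gives a matching lower bound on this performance, in the form used in \cite{LCB24}.

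Let $\mathcal F$ be a finite prefix-closed set of instances, and let $\vF$ be the best performance of a randomized algorithm when the adversary is restricted to $\mathcal F$. This is the value of a linear program \cite{Stengel,LCB24}. It has a variable $x_{I,D}\geq0$ for each $I\in\mathcal F$ and each assignment $D$ of $I$, which is the probability of producing $D$. One minimizes $u$ subject to
\[
x_{\emptyset,\emptyset}=1,\qquad\sum_{a\in J}x_{IJ,Da}=x_{I,D}\quad(IJ\in\mathcal F),\qquad\sum_Dx_{I,D}\,\mathrm{cost}(D)\le u\,\OPT(I)\quad(I\in\mathcal F).
\]
In the stretching version, $u\,\OPT(I)$ is replaced by $u$.

\begin{theorem}\label{thm:log}
There is an absolute constant $C$ with the following property. Consider either version of a load balancing problem with $m$ resources and at most $r$ options per job. Let $0<\epsilon\le1/2$ and $q=(mr/\epsilon)^C$. Then there are a prefix-closed set $\mathcal F$ of at most $2^q$ instances, each with at most $q$ jobs, and a power of two $k\le q$, such that a uniform mixture of $k$ deterministic algorithms has performance at most $(1+\epsilon)\vF$ on the whole problem. Hence
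\[
\vF\le\vr\le v^*_k\le(1+\epsilon)\,\vF,
\]
and $O(\log(mr/\epsilon))$ random bits suffice to come within a factor $1+\epsilon$ of $\vr$.
\end{theorem}

The proof is given in Appendix~\ref{app}. On identical, related or unrelated machines we have $r=m$, so $O(\log(m/\epsilon))$ bits suffice for every monotone norm.

\subsection{Computing the randomized value}\label{sec:compute}

A convergent sequence of lower bounds does not tell us when to stop. Theorem~\ref{thm:log} does, because its set $\mathcal F$ is explicit.

\begin{corollary}\label{cor:compute}
For the makespan on $m$ identical or unrelated machines, in either version, $\vr$ can be computed within a factor $1+\epsilon$ in time $2^{\mathrm{poly}(m,1/\epsilon)}$. The same holds for related machines with given rational speeds, up to a factor polynomial in the encoding length of the speeds.
\end{corollary}

\begin{proof}
Run the construction of Appendix~\ref{app} with $1/\epsilon$ an integer. Its only non-explicit part is the choice, in Step 1, of one job of size 1 for each cube that is hit. On identical or related machines there is a single job of size 1. On unrelated machines, enumerate the cubes, the position of the first smallest option and the set of wasteful options. Each case is a system of rational linear inequalities in $(p_1,\dots,p_m)$, some of them strict, and a rational solution can be found if there is one.

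The instances of $\mathcal F$ then have polynomial encoding length. They can be listed, and their optima found by exhaustive search, in time $2^{\mathrm{poly}(m,1/\epsilon)}$. The linear program for $\vF$ has a size of the same order.
\end{proof}

For bin stretching, let $\ell_g$ be the lower bound of \cite{LCB24}, obtained by restricting the item sizes to multiples of $1/g$. These bounds and the values $v^*_k$ approach each other at a polynomial rate.

\begin{corollary}
There is an absolute constant $C'$ such that, for bin stretching with $m$ bins, for $0<\epsilon\le1/2$ and for all integers $g,k\geq(m/\epsilon)^{C'}$,
\[
\ell_g\le\vr\le v^*_k\le\ell_g+\epsilon.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:log} with precision $\epsilon/(2m)$. Since $\vF\le m$, we get $v^*_k\le\vF+\epsilon/2$ for all $k\geq q$. On an instance of $\mathcal F$, round each item down to a multiple of $1/g$ and follow an optimal algorithm for such items; items rounded to zero go anywhere. There are at most $q$ items, so $\vF\le\ell_g+q/g$. It is enough to have $g\geq2q/\epsilon$.
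\end{proof}

\subsection{Lower bounds on the size of the mixtures}\label{sec:lower}

We now give two families of problems that need many deterministic algorithms. In both, the cost is the makespan and an option may load several resources. The lower bounds hold for arbitrary mixtures, uniform or not.

\begin{theorem}\label{thm:lower1}
Let $k\geq1$ and $d\geq2$ be integers, let $0<\epsilon<1$ and $N=\lceil kd^2/\epsilon\rceil$. There is a load balancing problem with $m=k(N^d+d)$ resources and $N$ options per job for which, in both versions, $\vr\le1+\epsilon$ and $v^*_k\geq d$.
\end{theorem}

For fixed $d$ and $\epsilon$ we have $m=O(k^{d+1})$. Thus $\Omega(\log m)$ bits may be needed to beat a prescribed constant ratio, even though jobs have at most $m$ options and the randomized value is close to 1.

\begin{proof}
There are $k$ groups of resources. Each group has $d$ \textit{counters}, numbered from $0$ to $d-1$, and one \textit{leaf} for each word of length $d$ over $\{1,\dots,N\}$. For each group $j$ and each word $w$ of length $l<d$, there is a job $J_{j,w}$. Its $i$-th option adds 1 to counter $l$ of group $j$, and to every leaf of this group whose word begins with $wi$. The set $\mathcal J$ consists of the positive multiples of these jobs, and the multiplier is called the \textit{weight}.

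The loads of the counters do not depend on the decisions. Hence each is at most $\OPT(I)$, and the total weight of $I$ is at most $kd\,\OPT(I)$. Consider the algorithm that draws a letter $i$ uniformly and then always takes the $i$-th option. Call a multiple of $J_{j,w}$ \textit{unlucky} if $w$ contains $i$, which has probability at most $d/N$. A leaf only receives load from words $w$ such that $wi$ is a prefix of its own word. At most one of these words does not contain $i$, and the jobs of the group with that word have total weight at most $\OPT(I)$. The makespan is therefore at most $\OPT(I)$ plus the total unlucky weight. Its expectation is at most $(1+kd^2/N)\OPT(I)\le(1+\epsilon)\OPT(I)$.

Now let $B_1,\dots,B_k$ be deterministic algorithms. For $j=1,\dots,k$ in turn, start with $w$ empty and repeat $d$ times: send $J_{j,w}$, and append to $w$ the letter chosen by $B_j$. This defines a single instance, on which each $B_j$ has a leaf of load $d$ in group $j$. Offline, give each job of group $j$ a letter other than the one chosen by $B_j$. The jobs then use disjoint resources, so the optimum is 1.
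\end{proof}

\begin{theorem}\label{thm:lower2}
Let $n\geq1$ and $1\le k<2^n$. There is a load balancing problem with $m=2n+2$ resources and at most $2^n$ options per job for which, in both versions, $\vr\le1+k/2^n$ and $v^*_k\geq2$.
\end{theorem}

Taking $k=\lfloor\epsilon2^n\rfloor$ for a small fixed $\epsilon$ shows that $m/2-O(1)$ bits may be needed. So Theorem~\ref{thm:instance} is optimal up to a factor $O(\log m)$, and the term $\log r$ in Theorem~\ref{thm:log} is necessary.

\begin{proof}
There are two counters, and a resource $(i,b)$ for each $i\in\{1,\dots,n\}$ and $b\in\{0,1\}$. The job $F$ has one option for each $x\in\{0,1\}^n$, which adds 1 to the first counter and to all resources $(i,x_i)$. For each set $Z\subset\{0,1\}^n$ with $|Z|\le k$, the job $G_Z$ has one option for each $y\notin Z$, which adds 1 to the second counter and to all resources $(i,1-y_i)$. Again $\mathcal J$ consists of the positive multiples of these jobs.

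Draw $x$ uniformly, and take the option $x$ whenever it exists and any option otherwise. The total weight of the jobs of each of the two kinds is at most $\OPT(I)$. So the makespan is at most $\OPT(I)$ plus the weight of the jobs $G_Z$ with $x\in Z$. This weight has expectation at most $k2^{-n}\OPT(I)$.

Given $k$ deterministic algorithms, send $F$, let $Z$ be the set of their choices, and send $G_Z$. The optimum is 1, by using the same $y\notin Z$ twice. Each algorithm uses some $x\in Z$ and then some $y\neq x$. At a coordinate $i$ where they differ, the resource $(i,x_i)$ has load 2.
\end{proof}

\section{Conclusion and perspectives}

For online load balancing, restricting the search to mixtures of finitely many deterministic algorithms loses an arbitrarily small factor. In the classical machine models, polynomially many algorithms are enough, and a single finite linear program gives the randomized value to any prescribed precision. The exponents in our proofs are large, so these results do not by themselves improve any numerical bound.

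Several questions remain. The problems of Section~\ref{sec:lower} are far from identical machines: for bin stretching, does a number of bits that depends only on $\epsilon$ suffice? Can the randomized value be approximated in time polynomial in $m$? Can the factor $\log m$ between Theorems~\ref{thm:instance} and~\ref{thm:lower2} be removed?

\appendix

\section{Proof of the logarithmic bound}\label{app}

This appendix proves Theorem~\ref{thm:log}. We obtain a factor $1+O(\epsilon)$ for small $\epsilon$; dividing $\epsilon$ by a constant then gives the statement. All the constants hidden in $O(\cdot)$ and in the word ``polynomial'' are absolute.

\medskip\noindent\textbf{Notations for the proof:}
\begin{itemize}
\item $K=m/\epsilon$ and $H=Km/\epsilon$. Wasteful options are defined with this $K$, and $\one$ is the all-ones vector.
\item Every job is written as a list of exactly $r$ options, by repeating one if needed. A decision is an index in $\{1,\dots,r\}$, so the same decisions can be applied to different sequences of equal length.
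\item The \textit{trimmed} job $J^\circ$ is obtained from $J$ by replacing each wasteful option with the first smallest option. It has the same size as $J$, and trimming commutes with scaling.
\item A sequence of jobs is \textit{$\delta$-coarse} if the size of each job is at least $\delta$ times the total size of the jobs up to and including it.
\end{itemize}

\noindent\textbf{Proof idea:}
Sampling seeds works when there are at most exponentially many instances. To reach this situation, we build online a coarse summary of the input. A tiny job is either left out of the summary, or magnified and inserted into it. In both cases, each of the $k$ algorithms treats it as it \textit{would} treat the magnified job. The insertions are decided deterministically, with knowledge of the answers of all $k$ algorithms, which rules out the attack of Example~\ref{ex:seeds}. The coarseness of the summary depends on $k$ only through $\log k$, so $k$ can be chosen large enough for sampling to work on summaries.

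\begin{proof}[Proof of Theorem~\ref{thm:log}]
There are four steps: rounding the jobs, building the summary, constructing a mixture for coarse sequences, and choosing $k$.

\medskip\noindent\textbf{1. Reduction to finitely many shapes.}
For $J\in\mathcal J$, the list $J^\circ/s(J)$ is a point of $[0,K]^{rm}$. Partition this space into half-open cubes of side $\epsilon/m^2$. For each cube that is hit, choose one job of $\mathcal J$ of size 1 whose trimmed job lies in the cube. These trimmed jobs are the \textit{shapes}, and their number is
\[
N\le(Km^2/\epsilon+1)^{rm}.
\]
A \textit{standard job} is a job $\sigma Q$, where $Q$ is a shape and $\sigma$ is an integer power of $1+\epsilon$. It has size $\sigma$, and all its options have $\ell_1$-norm at most $K\sigma$. By \eqref{eq:size}, every assignment of a standard sequence $V$ has cost at most
\begin{equation}\label{eq:crude}
KS(V)\le Km\,\OPT(V).
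\end{equation}

Given $J\in\mathcal J$, let $Q$ be the shape of its cube and $\sigma$ the largest power of $1+\epsilon$ not exceeding $s(J)$, and set $\hat J=\sigma Q$. This turns an instance $I$ online into a standard sequence $\hat I$. Corresponding options of $J^\circ$ and $s(J)Q$ are at $\ell_1$-distance at most $\epsilon s(J)/m$, and these distances add up to at most $\epsilon\OPT(I)$. Moreover $\sigma\le s(J)\le(1+\epsilon)\sigma$. With Property~\ref{prop:trim}, this gives
\begin{equation}\label{eq:round1}
\OPT(\hat I)\le(1+2\epsilon)\OPT(I).
\end{equation}
In the other direction, take decisions of cost $c$ for $\hat I$ and apply them to the trimmed jobs of $I$. This is an assignment of $I$, of cost at most
\begin{equation}\label{eq:round2}
(1+\epsilon)c+\epsilon\OPT(I).
\end{equation}

Finally, each standard sequence $V$ is obtained by trimming a sequence $V^\sharp$ of jobs of $\mathcal J$, made of multiples of the chosen jobs. We have $\OPT(V^\sharp)\le\OPT(V)$. By Property~\ref{prop:trim}, the same decisions cost at most $1+\epsilon$ times as much on $V$ as on $V^\sharp$.

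\medskip\noindent\textbf{2. Construction of the summary.}
Let $k\geq1$, and define
\[
\beta=\frac\epsilon{8Km^2},\quad g=\lceil1/\beta\rceil,\quad\Lambda=\{0,\tfrac1g,\dots,1\}^m,\quad M=km+|\Lambda|,\quad\gamma=\frac{\beta^2}{\ln M},\quad\delta=\frac1{\lceil4/\gamma\rceil}.
\]
Note that $\gamma\le\beta\le1$. Let $B_1,\dots,B_k$ be deterministic online algorithms for standard sequences. We describe a deterministic online procedure that reads a standard sequence $I$, and builds a standard sequence $V$ and $k$ assignments of $I$, such that:
\begin{enumerate}
\item[(a)] $V$ is $\delta$-coarse;
\item[(b)] the $j$-th assignment of $I$ costs at most $f(V,B_j)+\epsilon\OPT(I)$;
\item[(c)] $\OPT(V)\le(1+3\epsilon)\OPT(I)$.
\end{enumerate}

Let $S_t$ be the total size of the first $t$ jobs of $I$, and $S=S(I)$. The job $J_t$ belongs to \textit{epoch} $e\in\mathbb Z$ if $2^{e-1}<S_t\le2^e$. Let $\sigma_e$ be the largest power of $1+\epsilon$ not exceeding $\gamma2^e$. A job of epoch $e$ is \textit{large} if its size is at least $\sigma_e$, and \textit{small} otherwise.

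A large job is appended to $V$, and the $j$-th assignment copies the decision of $B_j$ on it. For a small job $J_t$, let $p_t=s(J_t)/\sigma_e$ and $J_t^+=J_t/p_t$, which is a standard job of size $\sigma_e$. Let $a^j_t$ be the option that $B_j$ would select if $J_t^+$ were appended to the current $V$. The $j$-th assignment selects the option $p_ta^j_t$ of $J_t$. The procedure then chooses $\xi_t\in\{0,1\}$, and appends $J_t^+$ to $V$ if and only if $\xi_t=1$.

The choice of $\xi_t$ uses $M$ \textit{tests}. Each test gives the small job a value $z_t\in[-1,1]$, known before $\xi_t$ is chosen:
\begin{itemize}
\item for each algorithm $j$ and each resource $i$, the value $-(a^j_t)_i/(K\sigma_e)$;
\item for each $\lambda\in\Lambda$, the value $\min_{a\in J_t^+}\langle\lambda,a\rangle/(K\sigma_e)$.
\end{itemize}
Following the method of pessimistic estimators \cite{Raghavan}, define
\[
\Phi=\sum_{\text{tests}}\exp\Bigl(\beta\sum_t(\xi_t-p_t)z_t-\beta^2\sum_tp_t\Bigr),
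\]
where $t$ ranges over the small jobs of the current epoch treated so far. At the start of an epoch, $\Phi=M$. If $\xi_t$ were equal to 1 with probability $p_t$, the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ would give
\[
\E\exp\bigl(\beta(\xi_t-p_t)z_t\bigr)\le1+\beta^2p_t\le\exp(\beta^2p_t).
\]
Hence one of the two values of $\xi_t$ does not increase $\Phi$, and the procedure takes such a value.

Each term of $\Phi$ thus stays at most $M$. Within epoch $e$ we have $\sigma_e\sum_tp_t\le2^e$, so for every test and at all times,
\[
K\sigma_e\sum_t(\xi_t-p_t)z_t\le\frac{K\sigma_e\ln M}\beta+\beta K2^e\le2\beta K2^e.
\]
The numbers $2^e$ of the epochs add up to less than $4S$. Let $\theta=8\beta KS=\epsilon S/m^2$, so that $\|\theta\one\|\le m\theta\le\epsilon\OPT(I)$. Summing over the epochs, with $t$ now ranging over all small jobs, we get
\begin{align}
\sum_tp_ta^j_t&\le\sum_t\xi_ta^j_t+\theta\one&&\text{for all }j,\label{eq:test1}\\
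\sum_t\xi_t\min_{a\in J_t^+}\langle\lambda,a\rangle&\le\sum_t\min_{a\in J_t}\langle\lambda,a\rangle+\theta&&\text{for all }\lambda\in\Lambda.\label{eq:test2}
\end{align}

\textit{Proof of (a).} Apply \eqref{eq:test2} with $\lambda=\one$ to the first $t$ jobs of $I$. It shows that after time $t$, the total size of $V$ is at most $(1+\epsilon/m^2)S_t\le2S_t$. A job appended at time $t$, in epoch $e$, has size at least $\sigma_e\geq\gamma2^e/2\geq\gamma S_t/2\geq2\delta S_t$.

\textit{Proof of (b).} By \eqref{eq:test1}, the load of the $j$-th assignment is at most the load of $B_j$ on $V$ plus $\theta\one$, coordinate by coordinate.

\textit{Proof of (c).} Take an optimal assignment of $I$, keep its options for the large jobs, and let $y$ be the load of its small jobs. Let $\Pi$ be the set of loads of the fractional assignments of the jobs $J_t^+$ with $\xi_t=1$. It is a convex polytope in $\R^m_{\geq0}$. We claim that it contains a point $x\le y+2\theta\one$. If not, the separation theorem gives $\lambda\geq0$, which we scale so that $\|\lambda\|_\infty=1$, with
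\[
\min_{x\in\Pi}\langle\lambda,x\rangle>\langle\lambda,y+2\theta\one\rangle\geq\langle\lambda,y\rangle+2\theta.
\]
Round $\lambda$ up to $\lambda'\in\Lambda$, changing each coordinate by at most $\beta$. By \eqref{eq:test2} and $\|y\|_1\le KS$,
\[
\min_{x\in\Pi}\langle\lambda,x\rangle\le\min_{x\in\Pi}\langle\lambda',x\rangle\le\langle\lambda',y\rangle+\theta\le\langle\lambda,y\rangle+\beta KS+\theta\le\langle\lambda,y\rangle+2\theta.
\]
This is a contradiction, and the claim follows.

The fractional assignments with load at most $y+2\theta\one$ therefore form a non-empty polytope. Apart from non-negativity, it is defined by one equation per job and $m$ inequalities. At a vertex, at most $m$ jobs are thus split between several options, as in \cite{LST}. Give each of them any one option. Every magnified job has size at most $2\gamma S$, so this adds at most $2mK\gamma S\le\epsilon S/m\le\epsilon\OPT(I)$ to the cost. The term $2\theta\one$ adds at most $2\epsilon\OPT(I)$, which proves (c).

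\medskip\noindent\textbf{3. A mixture for coarse sequences.}
We define a finite prefix-closed set $\mathcal B$ of standard sequences, called \textit{blocks}. Let $\ell=\lceil(\ln H)/\delta\rceil$, let $P$ be the smallest power of two with $P\geq\ell H$, and let $\tau=\epsilon\delta/K$.
\begin{itemize}
\item In the competitive version, a block has at most $P$ jobs. Its first job has size 1, and the ratio of the size of any other job to that of the previous job lies in $[\delta,H/\delta]$.
\item In the stretching version, a block has optimum at most 1 and all its jobs have size at least $\tau$. By \eqref{eq:size}, it has at most $m/\tau$ jobs, each of size at most $m$.
\end{itemize}
Let $\mathcal F=\{V^\sharp\mid V\in\mathcal B\}$. Its elements are instances of the version considered, so $\vF\le\vr$. Each job of a block has $N$ possible shapes and polynomially many possible sizes given the previous jobs. Hence the length of the blocks and $\ln|\mathcal B|$ are polynomial in $m$, $r$, $1/\epsilon$ and $1/\delta$.

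By the end of Step 1, an optimal algorithm for $\mathcal F$ gives an algorithm with performance at most $(1+\epsilon)\vF$ on $\mathcal B$. This game is finite, so the algorithm is a distribution over deterministic algorithms \cite{Kuhn}. We now sample as in \cite{Newman}. Draw $k'\geq H^2\ln(2|\mathcal B|)$ independent algorithms from the distribution. On a given block, their cost (divided by the optimum in the competitive version) lies in $[0,Km]$ by \eqref{eq:crude}. By Hoeffding's inequality, its average over the sample exceeds its expectation by more than $\epsilon$ with probability at most $\exp(-2k'/H^2)<1/|\mathcal B|$. So there are deterministic algorithms $C_1,\dots,C_{k'}$ whose uniform mixture has performance at most $(1+\epsilon)\vF+\epsilon$ on $\mathcal B$.

Let $k$ be a power of two with
\begin{equation}\label{eq:k}
k\geq PH^2\ln(2|\mathcal B|).
\end{equation}
We construct $B_1,\dots,B_k$ whose uniform mixture has performance at most
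\[
w=(1+\epsilon)\vF+3\epsilon
\]
on the $\delta$-coarse standard sequences $V$, with $\OPT(V)\le1$ in the stretching version. These sequences form a prefix-closed set, and outside it the algorithms are defined arbitrarily. Let $n$ be the length of $V$, and $T_t$ the total size of its first $t$ jobs.

\textit{Stretching version.} Take $k'=k$. The algorithm $B_j$ gives any option to the jobs of size less than $\tau$. The other jobs form a block, on which it runs $C_j$. If job $t$ is the last one of size less than $\tau$, then $T_t<\tau/\delta$ by coarseness. So the jobs of size less than $\tau$ add at most $K\tau/\delta=\epsilon$ to the cost, and the average cost is at most $w$.

\textit{Competitive version.} Take $k'=k/P$. We forget old jobs, as in \cite{LMMW,MW}, and do so at randomly shifted times, in the manner of \cite{HM}. Call $t$ a \textit{jump} if $T_{t-1}\le T_t/H$; in particular 1 is a jump. For an offset $o\in\{0,\dots,P-1\}$, cut $V$ before every jump and before every $t\equiv o\pmod P$. Each piece has at most $P$ jobs. If $t$ is not a jump, the sizes $s_{t-1}$ and $s_t$ of jobs $t-1$ and $t$ satisfy
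\[
\delta s_{t-1}\le\delta T_t\le s_t\le T_t<HT_{t-1}\le Hs_{t-1}/\delta.
\]
So each piece, divided by the size of its first job, is a block. For each pair $(j,o)$, consider the algorithm that runs $C_j$ afresh on each rescaled piece. These are our $k$ algorithms.

Call $o$ \textit{bad} if one of the last $\ell$ positions of $V$ is congruent to $o$ modulo $P$. The fraction of bad offsets is at most $\ell/P\le1/H$. By \eqref{eq:crude}, they contribute at most $Km\,\OPT(V)/H=\epsilon\OPT(V)$ to the average cost.

For any other offset, the last piece starts at a position $t$ that is a jump or satisfies $t\le n-\ell$. In the first case $T_{t-1}\le T_n/H$. In the second case, coarseness gives $T_{u-1}\le(1-\delta)T_u$ for all $u$, so again $T_{t-1}\le(1-\delta)^\ell T_n\le T_n/H$. The jobs before the last piece thus add at most $KT_n/H\le\epsilon\OPT(V)$ to the cost. The optimum of the last piece is at most $\OPT(V)$, so its cost, averaged over $j$, is at most $((1+\epsilon)\vF+\epsilon)\OPT(V)$. Altogether the average cost is at most $w\,\OPT(V)$.

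\medskip\noindent\textbf{4. Choice of $k$ and conclusion.}
The right-hand side of \eqref{eq:k} is polynomial in $m$, $r$, $1/\epsilon$ and $1/\delta$. The value of $\delta$ in Step 2 depends on $k$, but only through $1/\delta\le(m/\epsilon)^{O(1)}(1+\ln k)$. Condition \eqref{eq:k} is therefore implied by a condition of the form
\[
k\geq(mr/\epsilon)^{O(1)}(1+\ln k)^{O(1)},
\]
which holds for some power of two $k\le(mr/\epsilon)^{O(1)}$. Fix this $k$. Then $1/\delta$, $\ln|\mathcal F|$ and the length of the instances of $\mathcal F$ are also at most $(mr/\epsilon)^{O(1)}$.

Given an instance $I$, round it online to $\hat I$. Apply the procedure of Step 2 to $\hat I$ with the algorithms of Step 3, and transfer the $k$ resulting assignments to $I$ as in Step 1. This defines $k$ deterministic online algorithms. Let $\mu=(1+2\epsilon)(1+3\epsilon)$. By (a), (c) and \eqref{eq:round1}, the summary $V$ is $\delta$-coarse and $\OPT(V)\le\mu\OPT(I)$. By (b), \eqref{eq:round1} and \eqref{eq:round2}, the average cost on $I$ is at most
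\[
(1+\epsilon)\,\frac1k\sum_{j=1}^kf(V,B_j)+4\epsilon\OPT(I).
\]
In the competitive version, Step 3 bounds this by $((1+\epsilon)\mu w+4\epsilon)\OPT(I)$. In the stretching version, we run the construction on $I/\mu$, so that $\OPT(V)\le1$, and apply its decisions to $I$. The average cost is then at most $(1+\epsilon)\mu w+4\epsilon$.

In both versions, the performance $u$ of the uniform mixture satisfies $u\le(1+O(\epsilon))\vF+O(\epsilon)$. Since $u\geq\vr\geq1$, it follows that $u\le(1+O(\epsilon))\vF$.
\end{proof}

\end{document}
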